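\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\man}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\df}{def}

\begin{document}

\title{Normalized Intrinsic Neural Fields: Asymptotic Stationarity on Every Closed Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Normalized Intrinsic Neural Fields}
\institute{}
\maketitle

\begin{abstract}
Intrinsic neural fields feed $d$ Laplace-Beltrami eigenfunctions into a multilayer perceptron. Their neural tangent kernel (NTK) is stationary on spheres and closed curves, but not on the shapes for which they are used. We determine this kernel, for ReLU networks of any depth, on every closed manifold of dimension $n\ge2$. If the embedding is normalized to constant length, the NTK lies between $1\pm O(d^{-1/n})$ times an explicit function of the Laplacian that does not depend on the shape. The bound holds at all frequencies at once, so it controls training for every data set and every training time. The rate is optimal. Smooth coefficients improve it to $d^{-2/n}$, which is optimal on surfaces. Without normalization there is one further term, of bounded rank, and the NTK is asymptotically stationary exactly when the squared length of the embedding fluctuates by $o(\sqrt d)$, provided the bias avoids a discrete set. This produces a critical dimension: smooth coefficients succeed on all manifolds of dimension two and three, and fail from dimension four on whenever the scalar curvature is not constant.
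\end{abstract}

\section{Introduction}

The standard explanation for the success of positional encodings is due to Tancik et al.~\cite{tancik}. Fourier features make the neural tangent kernel (NTK) of a multilayer perceptron (MLP) stationary. Training then acts as a frequency filter that treats all positions alike and whose bandwidth the user controls.

Koestler et al.~\cite{koestler} carried this construction to manifolds by replacing Fourier features with eigenfunctions of the Laplace-Beltrami operator (LBO). They call a kernel stationary if it is a non-negative function of the LBO, and they prove that the NTK is stationary on spheres and closed curves. On a general surface they observe numerically that it is not, although it looks nearly shift-invariant, and they leave its analysis open.

The pointwise Weyl law suggests that the kernel becomes Euclidean on small scales. Pointwise closeness, however, says little about learning. The eigenvalues of the NTK tend to zero, fine detail is learned through the small ones, and so the error must be small \emph{relative to each eigenvalue}. This is a real distinction: the kernels converge pointwise on every manifold, yet we find that the relative statement can fail. We identify the only obstruction and show how to remove it. Our \textbf{contributions} are:

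\begin{itemize}
\item We prove \textbf{asymptotic stationarity on every closed manifold} for the normalized embedding, with a universal filter and a relative error bound at all frequencies (Theorem~\ref{thm:main}).
\item We show that the \textbf{rates are optimal}, even if any stationary kernel is allowed for comparison (Theorem~\ref{thm:sharp}).
\item We deduce that \textbf{training is spectral filtering}, uniformly in time, with a corresponding statement for every training set (Corollary~\ref{cor:train}).
\item We give a \textbf{necessary and sufficient condition} for the original, unnormalized embedding and find that dimension four is critical (Theorem~\ref{thm:raw}, Corollary~\ref{cor:dim}).
\end{itemize}

Section~\ref{sec:back} recalls the NTK and the facts about the LBO that we use. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:app} its applications. Five lemmas are proved in the supplementary material.

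\section{Related Work}

\paragraph{Neural Tangent Kernels.}
The NTK~\cite{jacot} governs the training of infinitely wide networks. On spheres, the ReLU NTK has the same reproducing kernel Hilbert space as the Laplace kernel~\cite{geifman,chenxu}, and its eigenvalue decay is determined by its singularity on the diagonal~\cite{bietti}. We use the latter idea in Lemma~\ref{lem:filter}. Li et al.~\cite{li} obtain the decay rate on general domains. These results concern a fixed input map. They do not compare the NTK with the LBO of a curved space as the embedding grows.

\paragraph{Stationary Kernels on Manifolds.}
Functions of the LBO are a standard source of kernels on manifolds~\cite{borovitskiy}. The closest work to ours is \cite[Thm.~1]{koestler}, whose proof starts from the fact that the embedding of a sphere has constant length. Wang et al.~\cite{wang} show that, among surfaces, only homogeneous ones have this property for every cutoff. Normalizing a spectral embedding is familiar from spectral clustering~\cite{ng}. We are not aware of earlier relative bounds for the composed NTK on general manifolds.

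\paragraph{Spectral Geometry.}
Eigenfunction embeddings and their curvature expansions go back to B\'erard et al.~\cite{bbg}. Their Gram kernels are described pointwise by the local Weyl law~\cite{hormander,sz,ch}. Gariboldi and Gigante~\cite{gg} use the Hadamard parametrix to compare functions of the LBO with radial kernels, and our formula~\eqref{eq:trans} is a form of theirs. We need operator bounds after a singular non-linearity has been applied to the Gram kernel. The optimal rate comes from combining the parametrix with Schur's bound for entrywise products~\cite{schur}.

\section{Background}\label{sec:back}

Throughout, $(\man,g)$ is a smooth, closed, connected Riemannian manifold of dimension $n\ge2$, scaled to volume one. We identify kernels with integral operators on $L^2(\man)$ and write $\preceq$ for the order of quadratic forms. Products and functions of kernels are taken pointwise unless they are called operators.

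\subsection{The Neural Tangent Kernel}

Fix an MLP with $L\ge2$ layers, activation $\sqrt{2c}\max(x,0)$ with $c>0$, and bias scale $\beta\ge0$. Let $u(p,q)$ be the inner product of two inputs divided by their dimension. The NTK is $\Theta_L$, where $\Theta_1=\Sigma_1=u+\beta^2$ and~\cite{jacot,cho}
\begin{equation}\label{eq:ntk}
\begin{aligned}
\cos\theta_l&=\Sigma_l(p,q)\big/\sqrt{\Sigma_l(p)\Sigma_l(q)},\qquad \Sigma_l(p):=\Sigma_l(p,p),\\
\Sigma_{l+1}&=\tfrac c\pi\sqrt{\Sigma_l(p)\Sigma_l(q)}\,\big(\sin\theta_l+(\pi-\theta_l)\cos\theta_l\big)+\beta^2,\\
\Theta_{l+1}&=c\,(1-\theta_l/\pi)\,\Theta_l+\Sigma_{l+1}.
\end{aligned}
\end{equation}
Thus $\Theta_L=F(u(p,q),u(p,p),u(q,q))$, where $F(t,\nu,\nu')$ is symmetric in $\nu,\nu'$ and real-analytic for $|t|<\sqrt{\nu\nu'}$. We put
\[
h(t)=F(t,1,1)=\sum_{k\ge0}b_kt^k,\qquad h_2(t)=h(t)-b_0-b_1t .
\]
The functions of $\cos\theta_l$ in \eqref{eq:ntk} have non-negative Taylor coefficients. Hence $b_k\ge0$, $b_0>0$, and the series converges on $[-1,1]$.

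\subsection{The Laplace-Beltrami Operator}

Let $\phi_0=1,\phi_1,\dots$ be real orthonormal eigenfunctions of the LBO $\Delta\ge0$, with eigenvalues $\lambda_i=\mu_i^2$. We identify a radial function on $\R^n$ with its profile and write
\[
\hat\kappa(\xi)=\int\kappa(x)e^{-ix\cdot\xi}dx,\qquad (I\kappa)(r)=\frac12\int_r^\infty t\,\kappa(t)\,dt .
\]
A point is \emph{non-self-focal} if the directions of the geodesics returning to it have measure zero. We use four published facts.

\begin{description}
\item[(F1)] \emph{Hadamard parametrix} \cite[Thm.~3.1.5]{sogge}, \cite[Sec.~2]{gg}. Let $W_t$ be the radial kernel of $\cos(t\sqrt\Delta)$ on $\R^n$. There is $r_0\in(0,1)$ below the injectivity radius such that, for $|t|\le r_0$,
\[
\cos(t\sqrt\Delta)(p,q)=\sum_{j=0}^{\ell}U_j(p,q)\,(I^jW_t)(\dist(p,q))+R(t,p,q).
\]
For large $\ell$, the remainder and any prescribed number of its derivatives are $O(t^2)$. The smooth functions $U_j$ are the heat kernel coefficients. In particular, $U_0=1+\mathrm{Ric}(X,X)/12+O(|X|^3)$ with $X=\exp_p^{-1}q$, and $6U_1(p,p)$ is the scalar curvature.
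\item[(F2)] $\sum_{\mu\le\mu_i\le\mu+1}|\nabla^\alpha\phi_i(p)|^2\le C_\alpha(1+\mu)^{n-1+2\alpha}$ \cite{hormander}, \cite[Eqns.~4,5]{ch}.
\item[(F3)] Let $e$ be non-self-focal. The difference between $\sum_{\mu_i\le\mu}\phi_i(p)\phi_i(q)$ and its Euclidean counterpart at distance $\dist(p,q)$ has derivatives of order $\alpha\ge0$ of size $o(\mu^{n-1+\alpha})$ at $(e,e)$ \cite[Thm.~2]{ch}.
\item[(F4)] $\sum_{\mu_k\ge3\mu}\inner{\phi_i\phi_j,\phi_k}^2=O(\mu^{-\infty})$ uniformly for $\mu_i,\mu_j\le\mu$ \cite[Cor.~1.4]{wyman}.
\end{description}

\section{Normalized Intrinsic Neural Fields}\label{sec:main}

A \emph{profile} is a non-zero, compactly supported function $w:[0,\infty)\to[0,\infty)$. We consider \emph{smooth} profiles and \emph{step} profiles, the latter being finite sums $\sum_jw_j\mathbf 1_{[0,t_j]}$ with $t_j>0$. The choice $w=\mathbf 1_{[0,1]}$ gives the first $d$ non-constant eigenfunctions with unit coefficients. Other step profiles describe several frequency bands, as in the experiments of \cite{koestler}.

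\begin{definition}[Raw and Normalized NTK]
For a bandwidth $\Lambda$, put $a_i=w(\lambda_i/\Lambda^2)^{1/2}$ for $i\ge1$. Let $\gamma=(a_i\phi_i)_{a_i\neq0}:\man\to\R^d$ and
\[
u(p,q)=\frac{\inner{\gamma(p),\gamma(q)}}{\sum_ia_i^2},\qquad\nu(p)=u(p,p),\qquad
u^\circ(p,q)=\frac{u(p,q)}{\sqrt{\nu(p)\nu(q)}} .
\]
The \textbf{raw NTK} is $K=F(u,\nu(p),\nu(q))$. The \textbf{normalized NTK} is $K^\circ=h(u^\circ)$.
\end{definition}

For unit coefficients, $K$ belongs to the input $\gamma$ and $K^\circ$ to the input $\sqrt d\,\gamma/\|\gamma\|$.

\begin{definition}[Stationarity Defect]
Following \cite{koestler}, a kernel is \textbf{stationary} if it equals $\sum_i\hat k(\lambda_i)\phi_i(p)\phi_i(q)$ with $\hat k\ge0$. The \textbf{defect} $\df(k)$ of a kernel $k$ is the infimum of all $\eta<1$ such that $(1-\eta)S'\preceq k\preceq(1+\eta)S'$ for some stationary $S'$. It is one if no such $\eta$ exists.
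\end{definition}

From now on $\Lambda$ is sufficiently large. Constants, including those in $\lesssim$ and $\asymp$, depend only on the metric, the profile and the network. Weyl's law gives $d\asymp\sum_ia_i^2\asymp\Lambda^n$. We set
\[
\eps=\Lambda^{-1}\asymp d^{-1/n}\ \text{ for step profiles},\qquad
\eps=\Lambda^{-2}\asymp d^{-2/n}\ \text{ for smooth profiles}.
\]

\paragraph{The Universal Filter.}
Let $J$ be the radial function on $\R^n$ with $J(0)=1$ and $\hat J(\xi)=\mathrm{const}\cdot w(|\xi|^2)$. It is the Gram kernel of the corresponding Euclidean Fourier features. Define
\begin{equation}\label{eq:S}
m=b_1\hat J+\widehat{h_2\circ J},\qquad
S(p,q)=b_0+\Lambda^{-n}\sum_{i\ge0}m(\mu_i/\Lambda)\,\phi_i(p)\phi_i(q).
\end{equation}
The filter $m$ depends on $\man$ only through $n$. Lemma~\ref{lem:filter} shows that $m(\xi)\asymp(1+|\xi|)^{-n-1}$, so $S$ is stationary.

\subsection{Theory}

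We call a kernel $E$, depending on $\Lambda$, \emph{negligible} if $|\inner{Ef,f}|\lesssim\eps\inner{Sf,f}$ for all real $f\in L^2(\man)$. Let $N=n+1$ and $P=1+\Lambda^{-2}\Delta$. By Lemma~\ref{lem:filter},
\begin{equation}\label{eq:Snorm}
\inner{Sf,f}\asymp\inner{f,1}^2+\Lambda^{-n}\inner{P^{-N/2}f,f}.
\end{equation}
We write $\rho=\Lambda\dist(p,q)$ and $D=\Lambda^{-1}\nabla$, where $\nabla$ acts on both variables of a kernel. Estimates containing $D^\alpha$ are meant for all orders $0\le\alpha\le2N$.

\begin{theorem}\label{thm:main}
On every closed manifold and for every step or smooth profile,
\begin{equation}\label{eq:main}
(1-C\eps)\,S\preceq K^\circ\preceq(1+C\eps)\,S .
\end{equation}
For the raw NTK, $K-S-\Phi$ is negligible, where $\Phi=F(0,\nu(p),\nu(q))-b_0$. In particular, $K$ satisfies \eqref{eq:main} after subtracting a kernel of rank at most $n+1$.
\end{theorem}

\begin{proof}
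We treat both cases at once. In the normalized case, $u$ stands for $u^\circ$, so that $\nu=1$ and $\Phi=0$. Fix a smooth radial cutoff $0\le\chi\le1$, supported in the open unit ball and equal to one for $|x|\le1/2$. For radial $\kappa$, let
\begin{gather*}
T[\kappa]=\Lambda^{-n}\sum_{i\ge0}\hat\kappa(\mu_i/\Lambda)\phi_i(p)\phi_i(q),\\
J_\Lambda(x)=J(x)\,\chi\big(x/(r_0\Lambda)\big),\qquad u_0=J_\Lambda(\rho).
\end{gather*}
Expand $F=F_0+F_1t+F_2t^2+F_3$, where $F_0,F_1,F_2$ depend only on $(\nu,\nu')$ and $F_3=O(t^3)$. Write $\equiv$ for equality up to a negligible kernel. Lemma~\ref{lem:gram}(iii) handles the linear and quadratic terms:
\begin{equation}\label{eq:low}
F_1(\nu(p),\nu(q))\,u\equiv b_1T[J],\qquad F_2(\nu(p),\nu(q))\,u^2\equiv b_2u_0^2 .
\end{equation}
We claim that $E=F_3(u,\nu(p),\nu(q))-F_3(u_0,1,1)$ is negligible. Split it with the cutoff $\chi(\rho/r_1)$, where $r_1$ is given by Lemma~\ref{lem:near}.

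For $\rho\ge r_1/2$, the function $|u_0|$ is bounded away from one. By Lemma~\ref{lem:gram}(i), the segment from $(u_0,1,1)$ to $(u,\nu(p),\nu(q))$ stays in a fixed compact set on which $F_3/t^3$ is smooth. The first derivatives of $F_3$ are therefore smooth multiples of $t^2$. Integrating along the segment gives
\[
|D^\alpha E|\lesssim\eps\,Y^2,\qquad Y=\sum_{\alpha\le 2N}\big(|D^\alpha u|+|D^\alpha u_0|\big).
\]
By Lemma~\ref{lem:gram}(ii) and Lemma~\ref{lem:crit}(b), this part of $E$ is negligible.

For $\rho\le r_1$, Lemma~\ref{lem:near} writes $F(u,\nu(p),\nu(q))-h(u_0)=A+B$ with $|D^\alpha A|\lesssim\eps$ and $|D^\alpha B|\lesssim\eps\rho^{1-\alpha}$. Subtracting the three Taylor terms changes $A$ by a kernel with the same bounds. By Lemma~\ref{lem:crit}(b,c), this part is negligible too.

Combining the claim with \eqref{eq:low} and Lemma~\ref{lem:trans}(ii) yields
\[
F(u,\nu(p),\nu(q))-\Phi\equiv b_0+b_1T[J]+h_2(u_0)\equiv b_0+b_1T[J]+T[h_2\circ J]=S .
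\]
Finally, $\delta=\nu-1$ satisfies $|D^\alpha\delta|\lesssim\eps$, and analyticity gives
\begin{equation}\label{eq:Phi}
\Phi=\sum_{i+j\ge1}c_{ij}\,\delta(p)^i\delta(q)^j,\qquad|c_{ij}|\le C^{i+j}.
\end{equation}
The terms with $i+j>n$ sum to $O(\eps\Lambda^{-n})$, together with their derivatives, and are negligible by Lemma~\ref{lem:crit}(b). The range of the remaining kernel lies in the span of $1,\delta,\dots,\delta^n$. \qed
\end{proof}

\subsection{Optimality of the Rates}

\begin{theorem}\label{thm:sharp}
\emph{(a)} Let $w=\mathbf 1_{[0,1]}$. On every non-round ellipsoid of revolution of dimension $n\ge2$, $\limsup_{\Lambda\to\infty}d^{1/n}\df(K^\circ)>0$.

\noindent\emph{(b)} Let $w$ be smooth with $w(0)>0$. On every closed surface of non-constant curvature, $\df(K^\circ)\asymp d^{-1}$.
\end{theorem}

\begin{proof}
Let $\bar u=T[J]-\Lambda^{-n}\hat J(0)$, a constant multiple of $u$. The pull-back of the round metric by $\gamma/\|\gamma\|$ is $G=\nabla_p\nabla_q\log\bar u|_{p=q}$. The difference $u^\circ-u_0$ vanishes to second order on the diagonal. Lemma~\ref{lem:gram}(i) therefore shows that $G$ is positive definite and that $|u^\circ|<1$ off the diagonal.

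Put $\vartheta=\arccos u^\circ$. Near the diagonal, $\vartheta^2$ is smooth with leading term $G(X,X)$. By Lemma~\ref{lem:filter}, $K^\circ=H_0(\vartheta^2)+\vartheta H_1(\vartheta^2)$ there, with analytic $H_0,H_1$ and $H_1(0)<0$. So $K^\circ$ is a classical pseudodifferential operator, and its principal symbol is a positive constant times
\[
(\det\nolimits_gG)^{-1/2}\,G^{-1}(\xi,\xi)^{-(n+1)/2}.
\]
Where $G=yg$, this expression equals $\sqrt y$ on unit covectors.

The operators $e^{it\sqrt\Delta}$ commute with all stationary kernels. Thus $\df(K^\circ)<\eta<1$ implies the operator inequality
\[
e^{-it\sqrt\Delta}K^\circ e^{it\sqrt\Delta}\preceq\frac{1+\eta}{1-\eta}\,K^\circ .
\]
A non-negative operator has a non-negative principal symbol. By Egorov's theorem~\cite{sogge}, the symbol of $K^\circ$ varies along the geodesic flow by at most the factor $(1+\eta)/(1-\eta)$. Any two points $p,q$ lie on a geodesic. Hence, if $G=(1+O(\zeta))\,yg$ at both of them with $\zeta\to0$, then
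\begin{equation}\label{eq:osc}
|y(p)/y(q)-1|\lesssim\df(K^\circ)+\zeta .
\end{equation}

(a) Up to scale, $\man=\{|x'|^2+x_{n+1}^2/b^2=1\}$ with $b\ne1$. We first check that a point $e$ of the equator is non-self-focal. A geodesic leaving $e$ at an angle $\psi\in(0,\pi/2)$ to the equator stays in a two-dimensional ellipsoid of revolution. Between crossings of the equator, its longitude advances by an amount that is analytic in $\psi$. This amount tends to $\pi$ as $\psi\to\pi/2$, and to the conjugate distance $\pi b$ as $\psi\to0$. It is therefore a rational multiple of $\pi$ for only countably many $\psi$, as required. Now (F3) gives $G=(1+o(\Lambda^{-1}))\Lambda^2g/(n+2)$ at $e$.

At a pole, symmetry gives $G=y_\Lambda g$. If $\df(K^\circ)=o(\Lambda^{-1})$, then \eqref{eq:osc} yields
\[
y_\Lambda=\Lambda^2/(n+2)+o(\Lambda).
\]
Separate variables. Eigenfunctions of angular degree at least two vanish to second order at the pole and do not affect $y_\Lambda$. Degrees zero and one give two Sturm-Liouville problems, with $O(\Lambda)$ frequencies below $\Lambda$. So $y_\Lambda$ is constant on arbitrarily distant intervals of a fixed positive length, a contradiction.

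(b) Let $\mathcal K$ be the Gauss curvature. By \eqref{eq:trans} and Lemma~\ref{lem:gram}(iv), for $\rho\le1$ and with two $D$-derivatives,
\[
\bar u=J(\rho)+\Lambda^{-2}\Big[\mathcal K(p)\big(\tfrac1{12}\rho^2J(\rho)+\tfrac13IJ(\rho)\big)-\hat J(0)\Big]+O(\Lambda^{-3}).
\]
Since $IJ(\rho)=\hat J(0)/(4\pi)-\rho^2/4+O(\rho^4)$, the terms in $\rho^2$ cancel inside the bracket. Hence $G=(1+O(\Lambda^{-3}))\,yg$ with
\[
y(p)=\Lambda^2|J''(0)|\Big(1-\Lambda^{-2}\hat J(0)\big(\tfrac{\mathcal K(p)}{12\pi}-1\big)\Big).
\]
As $\hat J(0)>0$, applying \eqref{eq:osc} to two points of different curvature gives $\df(K^\circ)\gtrsim\Lambda^{-2}$. Theorem~\ref{thm:main} gives the upper bound. \qed
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Training as Spectral Filtering}

Let $\varpi$ be a probability measure on $\man$, for example the empirical measure of a training set. Gradient flow on the squared loss with kernel $k$ and target $f$ is
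\[
\partial_tf^k_t=\int k(\cdot,q)\big(f(q)-f^k_t(q)\big)\,d\varpi(q),\qquad f^k_0=0 .
\]
For $k=K^\circ$, this is the mean output of the infinitely wide network~\cite{jacot}. Let $s_i$ be the eigenvalue of $S$ on $\phi_i$, given by \eqref{eq:S}. Let $\mathcal H$ be the reproducing kernel Hilbert space of $S$, which as a set is the Sobolev space $H^{(n+1)/2}(\man)$.

\begin{corollary}\label{cor:train}
The following bounds hold uniformly in $t\ge0$.

\noindent\emph{(a)} If $\varpi$ is the volume measure and $f\in L^2(\man)$, then
\[
\Big\|f_t^{K^\circ}-\sum_i(1-e^{-ts_i})\inner{f,\phi_i}\phi_i\Big\|_{2}\lesssim\eps\|f\|_{2}.
\]
\emph{(b)} Uniformly in $\varpi$ and $f\in\mathcal H$, we have $\|f_t^{K^\circ}-f_t^S\|_{\mathcal H}\lesssim\eps\|f\|_{\mathcal H}$.
\end{corollary}

\begin{proof}
In this proof, products are compositions of operators. For (b), the kernels are continuous, so \eqref{eq:main} extends to finite signed measures. Hence $K^\circ(\cdot,q)=(1+B)S(\cdot,q)$ for an operator $B$ on $\mathcal H$ with $\|B\|\lesssim\eps$. The operator $Af=\int S(\cdot,q)f(q)\,d\varpi(q)$ is non-negative on $\mathcal H$. The two residuals $f-f_t^k$ are $e^{-tA}f$ and $e^{-tA'}f$, where $A'=(1+B)A$.

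For $|\arg\zeta|\le3\pi/4$ and $0\le r\le1$ we have $\|A^r(\zeta+A)^{-1}\|\le2|\zeta|^{r-1}$. The Neumann series gives $\|(\zeta+A')^{-1}-(\zeta+A)^{-1}\|\lesssim\eps/|\zeta|$. Integrate this against $e^{t\zeta}$ along the boundary of $\{|\zeta|\ge1/t,\ |\arg\zeta|\le3\pi/4\}$. The result is $\|e^{-tA'}-e^{-tA}\|\lesssim\eps$, with a constant independent of $t$.

For (a), use the same argument on $L^2(\man)$ with $A=S$ and $A'=K^\circ=A+A^{1/2}BA^{1/2}$, where again $\|B\|\lesssim\eps$. \qed
\end{proof}

\subsection{The Embedding Without Normalization}

The size of the extra term $\Phi$ is measured by
\[
V=\sqrt d\;\|\nu-1\|_2 .
\]
For unit coefficients, $V=d^{-1/2}\|\phi_1^2+\dots+\phi_d^2-d\|_2$.

In this subsection we assume that the coefficient $c_{10}=\partial_\nu F(0,1,1)$ of \eqref{eq:Phi} is non-zero. For $\beta=0$, homogeneity gives $F(0,\nu,\nu')=b_0\sqrt{\nu\nu'}$, so $c_{10}=b_0/2>0$. Since $c_{10}$ is analytic in $\beta$, the assumption excludes only a discrete set of positive biases. It is not needed for the upper bounds.

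\begin{theorem}\label{thm:raw}
On every closed manifold, $\df(K)+\eps\asymp\min(1,V)+\eps$. In particular, $\df(K)\to0$ if and only if $V\to0$. In that case, \eqref{eq:main} and Corollary~\ref{cor:train} hold for $K$ with $\eps+V$ in place of $\eps$.
\end{theorem}

\begin{proof}
Let $\delta=\nu-1$ and $x=\|\delta\|_2$, so that $\inner{\delta,1}=0$ and $V\asymp\Lambda^{n/2}x$.

For the upper bound, assume $V\le1$. The function $\nu$ is an average of squares $\phi_i^2$ with $\mu_i\le C\Lambda$. Applying (F4) with $\mu=2^kC\Lambda$ for $k\ge0$ gives $\|P^N\delta\|_2\lesssim x+O(\Lambda^{-\infty})$. Multiplication by $\delta$ has norm at most $C\eps$ for the norm $\|P^N\cdot\|_2$. By \eqref{eq:Snorm}, for $i\ge1$,
\[
|\inner{\delta^i,f}|\le\|P^N\delta^i\|_2\,\|P^{-N}f\|_2\lesssim(C\eps)^{i-1}(V+\eps)\inner{Sf,f}^{1/2}.
\]
Also $|\inner{1,f}|\lesssim\inner{Sf,f}^{1/2}$. Summing \eqref{eq:Phi} gives $|\inner{\Phi f,f}|\lesssim(V+\eps)\inner{Sf,f}$. With Theorem~\ref{thm:main}, this proves the upper bound and the last assertion.

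For the lower bound, let $(1-\eta)S'\preceq K\preceq(1+\eta)S'$ with $S'$ stationary and $\eta\le1/2$. Constants are eigenfunctions of $S'$, so $\inner{S'1,\delta}=0$. Therefore
\begin{equation}\label{eq:cs}
|\inner{K1,\delta}|\le2\eta\,\inner{K1,1}^{1/2}\inner{K\delta,\delta}^{1/2}.
\end{equation}
We have $\inner{S1,\delta}=0$, $\inner{S\delta,\delta}\lesssim\Lambda^{-n}x^2$, and $|\inner{\delta^i,\delta}|\le(C\eps)^{i-1}x^2$ for $i\ge1$. Theorem~\ref{thm:main} and \eqref{eq:Phi} now give $\inner{K1,1}\lesssim1$ and
\[
\inner{K1,\delta}=(c_{10}+O(\eps))\,x^2+O(\eps\Lambda^{-n/2}x),\qquad
\inner{K\delta,\delta}\lesssim x^4+\Lambda^{-n}x^2 .
\]
Inserting these in \eqref{eq:cs} yields $V\lesssim\eps+\eta(1+V)$, hence $\min(1,V)\lesssim\eps+\eta$. \qed
\end{proof}

\begin{corollary}\label{cor:dim}
\emph{(a)} For a smooth profile, $\df(K)\to0$ if and only if the heat invariants $U_j(p,p)$ are constant for all $1\le j\le n/4$. For $n=2,3$ this always holds, and $\df(K)\lesssim d^{1/2-2/n}$. For $n\ge4$ it requires constant scalar curvature.

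\noindent\emph{(b)} The same condition is necessary for step profiles.

\noindent\emph{(c)} For step profiles, $\df(K)\to0$ on every surface on which almost every point is non-self-focal.

\noindent\emph{(d)} Every closed manifold has a metric with $\df(K)\not\to0$ for $w=\mathbf 1_{[0,1]}$.
\end{corollary}

Part (c) covers surfaces without conjugate points and generic surfaces~\cite{sz}. It therefore justifies the embedding of \cite{koestler} as published, in the typical case.

\begin{proof}
(a) By \eqref{eq:trans} and Lemma~\ref{lem:gram}(iv),
\[
\bar u(p,p)=1+\sum_{1\le j<n/2}\Lambda^{-2j}(I^jJ)(0)\,U_j(p,p)+O(\Lambda^{-n}),
\]
and $\nu$ is this function divided by its mean. For $0<2j<n$, the number $(I^jJ)(0)$ is a positive multiple of $\int|x|^{2j-n}J(x)\,dx$. By Parseval's identity it is a positive multiple of $\int|\xi|^{-2j}\hat J(\xi)\,d\xi>0$. So $V\asymp\Lambda^{n/2-2j}$ if $j<n/2$ is the first index with non-constant $U_j(p,p)$, and $V\lesssim\Lambda^{-n/2}$ if there is no such index. Apply Theorem~\ref{thm:raw}.

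(b) Put $Z^w_\Lambda=\sum_{i\ge1}w(\lambda_i/\Lambda^2)(\phi_i^2-1)$, so that $V\asymp\Lambda^{-n/2}\|Z_\Lambda^w\|_2$. For a bump function $\psi\ge0$ on $(1,2)$, the profile $\tilde w(x)=\int w(x/t^2)\psi(t)\,dt$ is smooth, and $Z_\Lambda^{\tilde w}=\int Z^w_{t\Lambda}\psi(t)\,dt$. Thus $V\to0$ for $w$ implies $V\to0$ for $\tilde w$, and (a) applies.

(c) The function $\Lambda(\bar u(p,p)-1)$ is uniformly bounded by Lemma~\ref{lem:gram}(i). It tends to zero almost everywhere by (F3), and hence in $L^2$. Since $\sqrt d\asymp\Lambda$, we get $V\to0$.

(d) The condition $V\to0$ is invariant under scaling, so we do not normalize the volume here. Choose a metric that contains a flat ball of radius $2r$ and, disjointly, a copy of the band $B_2=\{x\in\mathbb S^n:x_1^2+x_2^2\ge1/2\}$. This is possible inside one chart. Let $B_1$ be the concentric flat ball of radius $r$. Let $\tau_k^2=k(k+n-1)$, and let $\Pi_k$ project onto the frequencies in $(\tau_k-1/r,\tau_k+1/r]$. If $V\to0$, then $\Pi_k(p,p)$ is constant up to $o(k^{n/2})$ in $L^2$. Its means over $B_1$ and $B_2$ then differ by $o(k^{n-1})$.

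Choose an even Schwartz function $\psi\ge\mathbf 1_{[-1,1]}$ with Fourier support in $[-1,1]$. By finite propagation speed, the diagonal of $\sum_\pm\psi(r(\sqrt\Delta\pm\tau_k))$ takes its Euclidean value on $B_1$. So $\Pi_k(p,p)\le C_nk^{n-1}/r$ on $B_1$ for large $k$.

On $\mathbb S^n$, consider the harmonics of degree $k$ with angular momentum at least $0.9k$ in the $(x_1,x_2)$-plane. They span a space of dimension at least $c_nk^{n-1}$. Where $x_1^2+x_2^2\le3/4$, their centrifugal potential is at least $1.08k^2$, which exceeds $\tau_k^2$ by a multiple of $k^2$. By Agmon's estimate~\cite[Ch.~7]{zworski}, unit vectors of this space are uniformly $O(k^{-\infty})$ in $H^1(\{x_1^2+x_2^2\le0.7\})$. Cutting them off gives a space of the same dimension, consisting of functions supported in $B_2$ with $\|(\Delta-\tau_k^2)f\|_2=O(k^{-\infty})\|f\|_2$. These satisfy $\|\Pi_kf\|_2^2\ge\|f\|_2^2/2$. Taking the trace gives $\int_{B_2}\Pi_k(p,p)\,dp\ge c_nk^{n-1}/2$. The constants $c_n,C_n$ depend only on $n$, so a large $r$ gives a contradiction. \qed
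\end{proof}

\section{Conclusion}

\paragraph{Discussion.}
Our results concern infinitely wide networks and exact eigenfunctions of smooth closed manifolds. They do not cover meshes, boundaries or feature learning, and the constants depend on the metric. The failures in Corollary~\ref{cor:dim} are failures of the relative bound and are confined to a kernel of bounded rank. We have not determined whether $V\to0$ for unit coefficients on a generic three-dimensional manifold.

\paragraph{Conclusion.}
The filtering picture of Fourier features extends to every closed manifold. Once the embedding has constant length, the NTK is the Euclidean filter evaluated at the LBO, up to a relative error of optimal order. The analysis suggests two inexpensive changes to intrinsic neural fields: normalize the embedding, and let its coefficients decay smoothly.

\begin{thebibliography}{99}
\bibitem{bbg} B\'erard, P., Besson, G., Gallot, S.: Embedding Riemannian manifolds by their heat kernel. Geom. Funct. Anal. 4 (1994)
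\bibitem{bietti} Bietti, A., Bach, F.: Deep equals shallow for ReLU networks in kernel regimes. In: ICLR (2021)
\bibitem{borovitskiy} Borovitskiy, V., Terenin, A., Mostowsky, P., Deisenroth, M.P.: Mat\'ern Gaussian processes on Riemannian manifolds. In: NeurIPS (2020)
\bibitem{ch} Canzani, Y., Hanin, B.: $C^\infty$ scaling asymptotics for the spectral projector of the Laplacian. J. Geom. Anal. 28 (2018), arXiv:1602.00730
\bibitem{chenxu} Chen, L., Xu, S.: Deep neural tangent kernel and Laplace kernel have the same RKHS. In: ICLR (2021)
\bibitem{cho} Cho, Y., Saul, L.K.: Kernel methods for deep learning. In: NeurIPS (2009)
\bibitem{gg} Gariboldi, B., Gigante, G.: Almost positive kernels on compact Riemannian manifolds. arXiv:2202.11020 (2022)
\bibitem{geifman} Geifman, A., et al.: On the similarity between the Laplace and neural tangent kernels. In: NeurIPS (2020)
\bibitem{hormander} H\"ormander, L.: The spectral function of an elliptic operator. Acta Math. 121 (1968)
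\bibitem{jacot} Jacot, A., Gabriel, F., Hongler, C.: Neural tangent kernel: Convergence and generalization in neural networks. In: NeurIPS (2018)
\bibitem{koestler} Koestler, L., Grittner, D., Moeller, M., Cremers, D., L\"ahner, Z.: Intrinsic neural fields: Learning functions on manifolds. In: ECCV (2022), arXiv:2203.07967
\bibitem{li} Li, Y., Yu, Z., Chen, G., Lin, Q.: On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains. JMLR 25 (2024)
\bibitem{ng} Ng, A.Y., Jordan, M.I., Weiss, Y.: On spectral clustering: Analysis and an algorithm. In: NeurIPS (2001)
\bibitem{schur} Schur, I.: Bemerkungen zur Theorie der beschr\"ankten Bilinearformen mit unendlich vielen Ver\"anderlichen. J. Reine Angew. Math. 140 (1911)
\bibitem{sogge} Sogge, C.D.: Hangzhou Lectures on Eigenfunctions of the Laplacian. Princeton University Press (2014)
\bibitem{sz} Sogge, C.D., Zelditch, S.: Riemannian manifolds with maximal eigenfunction growth. Duke Math. J. 114 (2002)
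\bibitem{tancik} Tancik, M., et al.: Fourier features let networks learn high frequency functions in low dimensional domains. In: NeurIPS (2020)
\bibitem{wang} Wang, F., Wyman, E.L., Xi, Y.: Surfaces in which every point sounds the same. arXiv:2307.06224 (2023)
\bibitem{wyman} Wyman, E.L.: Triangles and triple products of Laplace eigenfunctions. J. Funct. Anal. 282 (2022), arXiv:2103.03336
\bibitem{zworski} Zworski, M.: Semiclassical Analysis. American Mathematical Society (2012)
\end{thebibliography}

\appendix
\section*{\Large Supplementary Material}

We prove the lemmas on the filter (Section~\ref{sup:filter}), on negligible kernels (Section~\ref{sup:neg}), and on the NTK near the diagonal (Section~\ref{sup:near}). On $\R^n$, the symbol $\partial^\alpha$ denotes any derivative of order $\alpha$. Put
\[
(s,\omega)=\big(\tfrac{n+1}2,\tfrac54\big)\ \text{ for step profiles},\qquad(s,\omega)=(n+1,2)\ \text{ for smooth profiles}.
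\]
Then $|\partial^\alpha J|\lesssim(1+|x|)^{-s}$ for all $\alpha$. For step profiles this is the decay of the Fourier transform of a ball. In both cases $0<s-\omega<n<2s$ and
\begin{equation}\label{eq:int}
\int_{|x|\le C\Lambda}\Lambda^{-\omega}(1+|x|)^{\omega-2s}dx\lesssim\eps,\qquad
\int_{|x|\ge\Lambda/C}|x|^{-2s}dx\lesssim\eps .
\end{equation}
Polar coordinates give $\int_\man f(\rho)\,dq\lesssim\Lambda^{-n}\int_{|x|\le C\Lambda}f(|x|)\,dx$ for $f\ge0$. Elliptic regularity gives $\sum_{\alpha\le2N}\|D^\alpha f\|_2\asymp\|P^Nf\|_2$.

\section{The Universal Filter}\label{sup:filter}

\begin{lemma}\label{lem:filter}
For small $\vartheta\ge0$ we have $h(\cos\vartheta)=H(\vartheta)$, where $H$ is analytic at zero and $H'(0)<0$. Moreover, $h_2\circ J=\kappa_1+|x|\kappa_2$ with smooth radial $\kappa_1,\kappa_2$, where $|\partial^\alpha\kappa_1|\lesssim(1+|x|)^{-2s}$ and $\kappa_2$ is supported in the unit ball. Finally, $m(\xi)\asymp(1+|\xi|)^{-n-1}$.
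\end{lemma}

\begin{proof}
For unit diagonal, the numbers $v_l=\Sigma_l(p)$ are positive constants. By \eqref{eq:ntk}, $1-\cos\theta_1=(1-\cos\vartheta)/v_1$ and
\[
1-\cos\theta_{l+1}=\frac{cv_l}{v_{l+1}}\Big(1-\cos\theta_l-\frac{\sin\theta_l-\theta_l\cos\theta_l}\pi\Big).
\]
So each $\theta_l$ is analytic in $\vartheta$, with $\theta_l(0)=0$ and $\theta_l'(0)>0$. Since $\Sigma_l=v_l\cos\theta_l$ has derivative zero at $\vartheta=0$, we get $\Theta_1'(0)=0$ and, inductively,
\[
\Theta_{l+1}'(0)=c\,\Theta_l'(0)-\tfrac c\pi\theta_l'(0)\Theta_l(0)<0 .
\]

The function $J$ is the characteristic function of a radial probability density. Hence $|J|<1$ away from zero, and near zero $\arccos J$ is $|x|$ times a smooth positive function. Splitting $H$ into its even and odd parts gives the decomposition, with $\kappa_2(0)<0$. The decay of $\kappa_1$ follows from $h_2(t)=O(t^2)$.

Away from zero, the Fourier transform of $|x|$ is a negative multiple of $|\xi|^{-n-1}$, while $\hat\kappa_1$ decays rapidly. So $|\xi|^{n+1}m(\xi)$ has a positive limit at infinity. Also $m$ is bounded and equals $\sum_{k\ge1}b_k\widehat{J^k}$, a sum of non-negative terms. Infinitely many $b_k$ are positive, since $H'(0)\neq0$ shows that $h$ is not a polynomial. As $\hat J*\hat J>0$ near zero, the continuous function $\widehat{J^k}$ is positive on any given closed ball once $k$ is large. Thus $m$ is bounded below on compact sets. \qed
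\end{proof}

\section{Negligible Kernels}\label{sup:neg}

\subsection{Three Criteria}

\begin{lemma}\label{lem:crit}
A kernel $E$ is negligible in each of the following cases.

\noindent\emph{(a)} $E$ is symmetric and $C^{2N}$, and the operators with kernels $D_p^\alpha E$ have norm $\lesssim\eps\Lambda^{-n}$.

\noindent\emph{(b)} $E$ is $C^{2N}$ and $\sup_p\int|D^\alpha E|\,dq+\sup_q\int|D^\alpha E|\,dp\lesssim\eps\Lambda^{-n}$.

\noindent\emph{(c)} $E$ is supported in $\{\rho\le1\}$, is $C^{2N}$ off the diagonal, and $|D^\alpha E|\lesssim\eps\rho^{1-\alpha}$.
\end{lemma}

\begin{proof}
(a) The operator $P^NE$ has norm $A\lesssim\eps\Lambda^{-n}$. Taking adjoints gives $\|Ef\|_2\le A\|P^{-N}f\|_2$. Since the square root is operator monotone, $\pm E\preceq AP^{-N}$. Now use \eqref{eq:Snorm}.

(b) Symmetrizing changes neither the quadratic form nor the hypothesis. Schur's test then reduces the claim to (a).

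(c) Symmetrize, and use a dyadic partition of unity to write $E=\sum_{k\ge0}E_k$, with $E_k$ supported where $\rho\asymp2^{-k}$. Then $2^{-k\alpha}|D^\alpha E_k|\lesssim\eps2^{-k}$, and in each variable the support has volume $\lesssim(2^k\Lambda)^{-n}$. The preceding argument, with $2^k\Lambda$ in place of $\Lambda$, gives
\[
\pm E_k\preceq C\eps\Lambda^{-n}\,2^{-kN}\big(1+4^{-k}\Lambda^{-2}\Delta\big)^{-N}.
\]
It remains to note that $\sum_{k\ge0}2^{-kN}(1+4^{-k}\xi^2)^{-N}\lesssim(1+\xi^2)^{-N/2}$. \qed
\end{proof}

\subsection{Radial Kernels}

Let $\kappa$ be continuous, radial and supported in $\{|x|\le r_0\Lambda\}$. Insert (F1) into $\hat\kappa(\mu/\Lambda)=\int\kappa(x)\cos(x_1\mu/\Lambda)\,dx$. On $\R^n$ the same identity gives $\int\kappa(x)W_{x_1/\Lambda}\,dx=\Lambda^n\kappa(\Lambda\,\cdot)$. We obtain (cf.~\cite[Thm.~5]{gg})
\begin{equation}\label{eq:trans}
T[\kappa]=\sum_{j=0}^\ell\Lambda^{-2j}U_j(p,q)\,(I^j\kappa)(\rho)+\Lambda^{-n}\int\kappa(x)R(x_1/\Lambda,p,q)\,dx .
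\end{equation}
This holds first for smooth $\kappa$, and then in general by uniform approximation.

\begin{lemma}\label{lem:trans}
\emph{(i)} The kernel $v=T[J_\Lambda]$ satisfies $|D^\alpha(v-u_0)|\lesssim\Lambda^{-\omega}(1+\rho)^{\omega-s}$.

\noindent\emph{(ii)} The kernel $h_2(u_0)-T[h_2\circ J]$ is negligible.
\end{lemma}

\begin{proof}
Let $\kappa$ in \eqref{eq:trans} be smooth with $|\partial^\alpha\kappa|\lesssim(1+|x|)^{-s'}$, where $s'\in\{s,2s\}$. Put $\Omega(r)=\Lambda^{-\omega}(1+r)^{\omega-s'}$, a decreasing function. We claim that
\begin{equation}\label{eq:env}
|D^\alpha(T[\kappa]-\kappa(\rho))|\lesssim\Omega(\rho)+\Lambda^{-n}\int_{|x|\le\Lambda}\Omega(|x|)\,dx .
\end{equation}
We use repeatedly that $((1+r)/\Lambda)^2\lesssim((1+r)/\Lambda)^\omega$ for $r\lesssim\Lambda$. The term $(U_0-1)\kappa(\rho)$ obeys the bound, because $|D^\alpha(U_0-1)|\lesssim((1+\rho)/\Lambda)^2$. Next,
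\[
\Lambda^{-2}|I\kappa(r)|\lesssim\Lambda^{-\omega}\int_r^\infty(1+t)^{\omega-1-s'}dt\lesssim\Omega(r).
\]
The same holds for the derivatives, since $\nabla I\kappa=-x\kappa/2$. Further applications of $\Lambda^{-2}I$ preserve these bounds, because $\Omega$ decreases and the supports lie in $\{|x|\le\Lambda\}$. The remainder in \eqref{eq:trans} and its derivatives are $\lesssim\Lambda^{-n}\int|\kappa|\,(|x|/\Lambda)^2dx$. This proves \eqref{eq:env}.

(i) Take $s'=s$. As $s-\omega<n$, the last term of \eqref{eq:env} is $\lesssim\Lambda^{-s}\lesssim\Omega(\rho)$.

(ii) By Lemma~\ref{lem:filter}, $h_2\circ J_\Lambda=\tilde\kappa_1+|x|\kappa_2$. Here $\tilde\kappa_1$ obeys the same bounds as $\kappa_1$, agrees with it for $|x|\le r_0\Lambda/2$, and vanishes for $|x|\ge r_0\Lambda$. By \eqref{eq:int}, all derivatives of $\kappa_1-\tilde\kappa_1$ have $L^1$ norm $\lesssim\eps$. Its Fourier transform is therefore $O(\eps(1+|\xi|)^{-N})$, and $T[\kappa_1-\tilde\kappa_1]$ is negligible. The kernel $T[\tilde\kappa_1]-\tilde\kappa_1(\rho)$ is negligible by \eqref{eq:env} with $s'=2s$, together with \eqref{eq:int} and Lemma~\ref{lem:crit}(b).

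It remains to apply \eqref{eq:trans} to $\kappa=|x|\kappa_2$. Each $I^j\kappa$ is a smooth function plus $|x|$ times a smooth function, both supported in the unit ball. On $\{\rho\le1\}$, the factors $U_0-1$ and $\Lambda^{-2j}U_j$ for $j\ge1$ are $O(\Lambda^{-2})$ with their $D$-derivatives. The remainder is $O(\Lambda^{-n-2})$ with its derivatives. So $T[\kappa]-\kappa(\rho)$ is negligible by Lemma~\ref{lem:crit}(b,c). \qed
\end{proof}

\subsection{The Gram Kernel}

Recall that $\bar u=T[J]-\Lambda^{-n}\hat J(0)$. As in the proof of Theorem~\ref{thm:main}, $u$ is the raw or the normalized Gram kernel, and $\nu$ is its diagonal.

\begin{lemma}\label{lem:gram}
\emph{(i)} $|D^\alpha(\bar u-u_0)|+|D^\alpha(u-u_0)|+|D^\alpha(\nu-1)|\lesssim\eps$.

\noindent\emph{(ii)} $\sup_p\int\big(|D^\alpha\bar u|^2+|D^\alpha u|^2+|D^\alpha u_0|^2\big)\,dq\lesssim\Lambda^{-n}$.

\noindent\emph{(iii)} The two relations \eqref{eq:low} hold.

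\noindent\emph{(iv)} For smooth profiles, $T[J]-v=O(\Lambda^{-\infty})$ with all derivatives.
\end{lemma}

\begin{proof}
The function $\hat J_\Lambda$ is the convolution of $\hat J$ with a Schwartz function of integral one and width $1/\Lambda$. For a step profile, $\hat J$ is locally constant away from the spheres of radius $\sqrt{t_j}$. Hence, for every $Q$,
\[
|(\hat J-\hat J_\Lambda)(\mu/\Lambda)|\le C_Q\sum_j\big(1+|\mu-\Lambda\sqrt{t_j}|\big)^{-Q}.
\]
For a smooth profile, $J-J_\Lambda$ is $O(\Lambda^{-\infty})$ in Schwartz space, which gives (iv) by (F2). In both cases, summing (F2) over unit intervals shows that
\begin{equation}\label{eq:e}
\bar u-v=\sum_{i\ge0}e_i\,\phi_i(p)\phi_i(q),\qquad\sup_p\sum_i|e_i|\,|D^\alpha\phi_i(p)|^2\lesssim\eps .
\end{equation}
Here $i=0$ contributes $O(\Lambda^{-n})$, and $\Lambda^{-n}\le\eps$. Moreover, $\hat J$ and $\hat J_\Lambda$ are bounded and rapidly decreasing, uniformly in $\Lambda$. So the operators with kernels $D_p^\alpha\bar u$ and $D_p^\alpha v$ have norm $\lesssim\Lambda^{-n}$.

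(i) The bound for $\bar u-u_0$ follows from \eqref{eq:e}, the Cauchy-Schwarz inequality and Lemma~\ref{lem:trans}(i). We have $u=z(p)z(q)\bar u$, where $z^{-2}$ is $\bar u(p,p)$ in the normalized case and its mean in the raw case. Since $u_0(p,p)=1$, we get $|D^\alpha(z-1)|\lesssim\eps$, and the other bounds follow.

(ii) As a function of $q$, the kernel $\bar u$ contains only frequencies $\lesssim\Lambda$. Elliptic regularity, orthogonality and (F2) give
\[
\int|D_p^\alpha D_q^{\alpha'}\bar u|^2dq\lesssim\Lambda^{-2n}\sum_{\mu_i\le C\Lambda}|D^\alpha\phi_i(p)|^2\lesssim\Lambda^{-n}.
\]
This also covers $u$. For $u_0$, use $2s>n$.

(iii) For $k=1,2$, let $A_k=F_k(\nu(p),\nu(q))\,z(p)^kz(q)^k-b_k$. Expanding $F_k$ at $(1,1)$ writes $A_k$ as a series $\sum_jf_j(p)f_j'(q)$ with $\sum_j\|f_j\|\|f_j'\|\lesssim\eps$ in the norm $\sum_\alpha\sup|D^\alpha\cdot|$. So $A_1\bar u$ is negligible by Lemma~\ref{lem:crit}(a). The constant $\bar u-T[J]=O(\eps)$ is negligible by \eqref{eq:Snorm}. This proves the first relation.

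The kernel $A_2\bar u^2$ is negligible by (ii) and Lemma~\ref{lem:crit}(b). By Lemma~\ref{lem:trans}(i), $|D^\alpha(v^2-u_0^2)|\lesssim\Lambda^{-\omega}(1+\rho)^{\omega-2s}$, so $v^2-u_0^2$ is negligible by \eqref{eq:int}.

It remains to treat $\bar u^2-v^2=(\bar u+v)(\bar u-v)$. Its derivatives in $p$ are sums of kernels
\[
E(p,q)=B(p,q)\sum_ie_i\,D^\alpha\phi_i(p)\,\phi_i(q),
\]
where $B=D_p^{\alpha'}(\bar u+v)$ has operator norm $\lesssim\Lambda^{-n}$. Following Schur~\cite{schur}, we apply the Cauchy-Schwarz inequality in $i$ and then \eqref{eq:e}:
\[
|\inner{Ef,f'}|\le\|B\|\sum_i|e_i|\,\|\phi_if\|_2\,\big\||D^\alpha\phi_i|\,f'\big\|_2\lesssim\eps\Lambda^{-n}\|f\|_2\|f'\|_2 .
\]
Lemma~\ref{lem:crit}(a) finishes the proof. \qed
\end{proof}

\section{The NTK Near the Diagonal}\label{sup:near}

\begin{lemma}\label{lem:near}
There is $r_1\in(0,1]$, independent of $\Lambda$, such that on $\{\rho\le r_1\}$
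\[
F(u,\nu(p),\nu(q))-h(u_0)=A+B,\qquad|D^\alpha A|\lesssim\eps,\qquad|D^\alpha B|\lesssim\eps\rho^{1-\alpha},
\]
where $A$ is smooth and $B$ is smooth off the diagonal.
\end{lemma}

\begin{proof}
Run the recursion \eqref{eq:ntk} with $u_\tau=u_0+\tau(u-u_0)$, where $\tau\in[0,1]$. Let $\mathcal O_k$ be the class of families $f_\tau(p,q)$ on $\{0<\rho\le r_1\}$ with
\[
|D^\alpha f_\tau|+\eps^{-1}|D^\alpha\partial_\tau f_\tau|\lesssim\rho^{k-\alpha}.
\]
Call a family \emph{regular} if it is smooth across the diagonal and the left side is $\lesssim1$. Regular families lie in $\mathcal O_0$, and in $\mathcal O_2$ if they vanish to second order on the diagonal. The product and chain rules give three further properties:
\begin{itemize}
\item $\mathcal O_k\mathcal O_l\subset\mathcal O_{k+l}$;
\item a smooth function of an element of $\mathcal O_0$, with values in a compact part of the domain, lies in $\mathcal O_0$;
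\item if $f\in\mathcal O_2$ and $f\gtrsim\rho^2$, then $\sqrt f=\rho\sqrt{f/\rho^2}\in\mathcal O_1$.
\end{itemize}

By Lemma~\ref{lem:gram}(i), $u_\tau$ is regular. Each $\Sigma_l(p)$ is an affine function of $u_\tau(p,p)$. It is therefore regular and bounded below, and its $D$-gradient is $O(\eps)$. Put $\sigma_l=\Sigma_l(p)+\Sigma_l(q)-2\Sigma_l(p,q)$. We show by induction, shrinking $r_1$ at each of the finitely many steps, that
\[
\sigma_l\in\mathcal O_2,\qquad\sigma_l\gtrsim\rho^2,\qquad\theta_l\in\mathcal O_1 .
\]
The family $\sigma_1$ is regular, symmetric and zero on the diagonal, so it vanishes there to second order. Thus $\sigma_1\in\mathcal O_2$ and $\sigma_1=2(1-J(\rho))+O(\eps\rho^2)\gtrsim\rho^2$. Given the claims for $\sigma_l$, write
\[
2\sin^2\frac{\theta_l}2=\frac{\sigma_l-\big(\sqrt{\Sigma_l(p)}-\sqrt{\Sigma_l(q)}\big)^2}{2\sqrt{\Sigma_l(p)\Sigma_l(q)}} .
\]
The subtracted square lies in $\mathcal O_2$ and is $O(\eps^2\rho^2)$. Hence $\theta_l$ is well defined and lies in $\mathcal O_1$. By \eqref{eq:ntk},
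\[
\sigma_{l+1}=c\,\sigma_l-\tfrac{2c}\pi\sqrt{\Sigma_l(p)\Sigma_l(q)}\,(\sin\theta_l-\theta_l\cos\theta_l).
\]
The last term lies in $\mathcal O_3$, which completes the induction.

Each $\Sigma_l$ is thus regular modulo $\mathcal O_2$. The last line of \eqref{eq:ntk} now shows inductively that $\Theta_L=A_\tau+B_\tau$, with $A_\tau$ regular and $B_\tau\in\mathcal O_1$. Take $A=A_1-A_0$ and $B=B_1-B_0$, and integrate the bounds for $\partial_\tau$. \qed
\end{proof}

\end{document}
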